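# Globally efficient quadruply robust two-sample instrumental variable estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the exposure and the outcome are recorded in different samples, an instrumental variable analysis with covariates rests on several working models. Sun (2018) gave an estimator that is asymptotically normal if one of three pairs of these models is correct, with an efficiency guarantee when all of them are correct. We construct an estimator that attains the semiparametric efficiency bound of this union model at every nondegenerate law in it. The bound has a closed form for arbitrary instruments, and can be smaller than the usual bound by an arbitrarily large factor. The same result holds in a larger, quadruply robust union that does not require strong ignorability. Although the estimator uses specification tests, its Wald regions are locally uniformly valid. It is also asymptotically minimax, with the exact constant, over weak neighbourhoods in which the misspecified functions may be arbitrarily rough. Finally, with a continuous covariate, no other combination of the working models permits estimation at any rate.

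KEY WORDS: data fusion, instrumental variable, multiple robustness, semiparametric efficiency, union model

## 1 Introduction

An instrumental variable (IV) $Z$ can identify the effect of an exposure $A$ on an outcome $Y$ even if nobody has both $A$ and $Y$ recorded. One sample supplies $(Y,V)$ and another supplies $(A,V)$, where $V=(X,Z)$ includes covariates $X$. Estimators for linear models go back to Klevmarken (1982) and Angrist & Krueger (1992). Their efficiency is studied by Inoue & Solon (2010) and Kasenally et al. (2026).

Sun (2018) considered the semiparametric model

$$\mu(V)=m_\beta(X)h(V)+\omega(X),\tag{1}$$

where $\mu(V)=E(Y|V)$, $h(V)=E(A|V)$, the effect $m_\beta$ is known up to $\beta\in\mathbb R^p$, and $\omega$ is unknown. The analyst supplies working models for $h$, for $\omega$, for the probability $\pi(V)$ of belonging to the outcome sample, and for the law $f$ of $Z$ given $X$. Result 5 of that paper gives an estimator that is consistent and asymptotically normal (CAN) if one of the pairs $(\pi,\omega)$, $(h,\omega)$, $(\pi,f)$ is correct. Its Result 6 adds $(h,f)$ under strong ignorability, meaning that $\pi$ does not depend on $Z$. Efficiency is obtained only when all four models hold.

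Related work also stops short of full efficiency under misspecification. The estimators of Graham et al. (2016) and Sun & Miao (2022) are locally efficient, as is usual in union models (Robins & Rotnitzky 2001). Shu & Tan (2018) minimize the variance over a finite-dimensional class of estimators when the propensity model is correct. For a mean under covariate shift, Lyu & Liu (2023) improve on the usual doubly robust variance when only the regression model is correct. We know of no two-sample IV estimator that is efficient throughout a multiply robust union, and of no result saying which unions are possible.

This paper addresses both questions. Section 2 sets out the models, including a union larger than Sun's. Section 3 gives the efficient score at each law of the union. Section 4 contains the main result, which is that one estimator attains all of these bounds and remains valid along every weakly convergent sequence of laws in the union. Section 5 shows that no further combination of the working models can be added, and section 6 discusses limitations. The proofs are in the appendix.

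## 2 Preliminaries

### 2.1 Two-sample setting

We observe $n$ independent copies of $(R,V,D)$, where $R$ indicates the outcome sample, $D=RY+(1-R)A$, and $X$ and $Z$ take values in closed Euclidean sets. Under ignorability, $R\perp(Y,A)\mid V$, we have $\mu=E(D|R=1,V)$ and $h=E(D|R=0,V)$. Thus (1) is a restriction on the observed data law. Put

$$\pi=P(R=1|V),\qquad q=\pi/(1-\pi),\qquad \sigma_r^2=\operatorname{var}(D|R=r,V).$$

Let $\lambda$ be the law of $Z$ given $X$ and $R=1$. We write $\lambda u(x)=\int u(x,z)\lambda(dz|x)$, and define $fu$ likewise. We assume the following for a known constant $K$.

**C1.** Almost surely, $|D|\le K$, $\;1/K\le\pi\le1-1/K$, and $\sigma_0^2,\sigma_1^2\ge1/K$.

Let $\mathcal A$ be the set of laws $P$ that satisfy C1, and satisfy (1) for exactly one value $\beta(P)$. No smoothness is imposed on the true nuisance functions.

### 2.2 Working models and their unions

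The working models are $\pi_\psi$ (with odds $q_\psi$), $h_\theta$, $\omega_\eta$, $f_\zeta$ and $\lambda_\xi$. A dot denotes a gradient in the parameter.

**C2.** All parameter sets are compact subsets of Euclidean spaces, and those of $\beta,\theta,\eta$ are convex.

- The functions $m_\beta,h_\theta,\omega_\eta$ are twice continuously differentiable in their parameters. They and these derivatives are bounded by $K$ and continuous in $v$.
- The function $\pi_\psi$ takes values in $[1/K,1-1/K]$, is continuous in $v$, and is Lipschitz in $\psi$ uniformly in $v$.
- In total variation, $f_\zeta$ and $\lambda_\xi$ are continuous in $x$, and Lipschitz in their parameters uniformly in $x$.

**C3.** The family $\{\lambda_\xi\}$ contains every kernel proportional to $\pi_\psi(x,z)f_\zeta(dz|x)$.

One may take exactly the kernels in C3, in which case no fifth model has to be specified. The parameters $\psi,\zeta,\xi$ need not be identifiable.

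Let $\mathcal M_\pi,\mathcal M_h,\mathcal M_\omega,\mathcal M_f,\mathcal M_\lambda$ be the subsets of $\mathcal A$ on which the respective models are correct. We study

$$\mathcal M=(\mathcal M_\pi\cup\mathcal M_h)\cap(\mathcal D\cup\mathcal M_\omega)\tag{2}$$

for two choices of $\mathcal D$.

- The choice $\mathcal D=\mathcal M_\pi\cap\mathcal M_f$ gives the model $\mathcal M_{\rm triply}$ of Sun's Result 5.
- The choice $\mathcal D=\mathcal M_\lambda$ gives a quadruply robust model $\mathcal M_{\rm quad}$, which contains $\mathcal M_{\rm triply}$ by C3.

The added piece $\mathcal M_h\cap\mathcal M_\lambda$ places no model on $\omega$ or on the law of $V$ in the exposure sample. The idea of modelling $\lambda$ is from Sun & Miao (2022), and a related fourfold union arises for statistical interactions (Vansteelandt et al. 2008).

We call $P\in\mathcal A$ *nondegenerate* if the following hold, with gradients evaluated at the true parameters.

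1. The bounds on $\pi,\sigma_0^2,\sigma_1^2$ in C1 hold with a smaller constant than $K$.
2. The value $\beta(P)$ is interior and $E\{\dot m\dot m^T\operatorname{var}(h|X)\}$ is nonsingular.
3. If $P\in\mathcal M_h$, then the true $\theta$ is unique and interior, and $E(\dot h\dot h^T)$ is nonsingular. The same holds for $\eta$ if $P\in\mathcal M_\omega$.

The second condition is IV relevance. It says that $h\dot m^Tt$ is a function of $X$ alone only when $t=0$.

## 3 Efficient score in the union model

Fix a nondegenerate $P\in\mathcal M$ and write $m=m_{\beta(P)}$. If $P\notin\mathcal M_\pi$, then (2) forces the exposure model to hold at $P$ and at all nearby laws of $\mathcal M$. Similarly, $P\notin\mathcal D$ forces the model for $\omega$ to hold. The directions in which $h$ and $\omega$ can move are therefore as follows.

- The space $\mathcal T_h$ consists of all bounded functions of $V$ if $P\in\mathcal M_\pi$. Otherwise it is the span of $\dot h$.
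- The space $\mathcal T_\omega$ consists of all bounded functions of $X$ if $P\in\mathcal D$. Otherwise it is the span of $\dot\omega$.

For a weight $w(V)$, let $\Pi_w$ be the weighted projection on $\mathcal T_\omega$. In the two cases it is, respectively,

$$\Pi_wg=\frac{E(wg|X)}{E(w|X)},\qquad \Pi_wg=E(wg\dot\omega^T)\{E(w\dot\omega\dot\omega^T)\}^{-1}\dot\omega .$$

Put $G=h\dot m-\Pi_w(h\dot m)$. If $P\in\mathcal M_\pi$, take $w=\{\sigma_1^2/\pi+m^2\sigma_0^2/(1-\pi)\}^{-1}$ and

$$S=wG\left\{\frac{R}{\pi}(Y-\mu)-\frac{1-R}{1-\pi}m(A-h)\right\}.\tag{3}$$

If $P\notin\mathcal M_\pi$, take $w=\pi/\sigma_1^2$ and

$$S=\frac{R}{\sigma_1^2}(G-CH)(Y-\mu)-\frac{1-R}{\sigma_0^2}C\dot h\,(A-h),\tag{4}$$

where

$$H=m\dot h-\Pi_w(m\dot h),\qquad C=E(wGH^T)\big[E\{wHH^T+(1-\pi)\dot h\dot h^T/\sigma_0^2\}\big]^{-1}.$$

In both cases let $\mathcal I(P)=E(SS^T)$.

A *loss* is a bounded continuous $\ell:\mathbb R^p\to[0,\infty)$ with convex symmetric sublevel sets. Let $\mathcal N_\delta(P)$ be the set of laws in $\mathcal M$ within Prokhorov distance $\delta$ of $P$.

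**Result 1** *Assume C2 and C3, and let $P\in\mathcal M$ be nondegenerate. Then $\mathcal I(P)$ is nonsingular. The limit law of any estimator that is regular in $\mathcal M$ at $P$ is a convolution with $N\{0,\mathcal I(P)^{-1}\}$. For every estimator sequence $\check\beta_n$, every loss and every $\delta>0$,*

$$\liminf_{n}\sup_{Q\in\mathcal N_\delta(P)}E_Q\,\ell\big[\sqrt n\{\check\beta_n-\beta(Q)\}\big]\ \ge\ \int\ell\,dN\{0,\mathcal I(P)^{-1}\}.\tag{5}$$

**Remark 1** When all working models hold, (3) is the efficient score that Sun (2018) computes for binary $Z$ and approximates for continuous $Z$. The weighted centring in $G$ is that of Chamberlain (1992).

## 4 Globally efficient estimation

### 4.1 The estimator

Set

$$k=\lceil n/\log n\rceil,\qquad J=\lceil\log n\rceil,\qquad \epsilon=n^{-1/8},\qquad \tau=n^{-2/5},\qquad B=K+K^2.$$

Let $\mathbb P_k$ average over the first $k$ observations, the *pilot sample*, and let $\mathbb P'$ average over the rest. Let $b_1,b_2,\dots$ enumerate the functions $\cos(r^TV)$ and $\sin(r^TV)$ with $r$ rational, and let $e_1,e_2,\dots$ do the same for $X$. Their spans are dense in $L^2$ of every law of $V$ and of $X$, respectively. The estimator uses only indices $j\le J$, and all choices below are made measurably.

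*Step 1: fit the working models.* Obtain $\hat\psi,\hat\theta,\hat\xi,\hat\zeta$ by minimizing, respectively,

$$\mathbb P_k(R-\pi_\psi)^2,\quad \mathbb P_k(1-R)(A-h_\theta)^2,\quad \sum_j\mathbb P_kR(b_j-\lambda_\xi b_j)^2,\quad \sum_j\mathbb P_k(b_j-f_\zeta b_j)^2 .$$

Write $\hat q,\hat h,\hat\lambda,\hat f$ for the fits, and put

$$\hat b_j=b_j-\hat\lambda b_j,\qquad \hat A=R\hat h+(1-R)\hat q(A-\hat h).$$

Let $(\beta^\circ,\hat\eta)$ minimize $\max_j|\mathbb P_k(RY-m_\beta\hat A-R\omega_\eta)b_j|$, and put $\hat\omega=\omega_{\hat\eta}$.

*Step 2: test $\mathcal M_\pi$ and $\mathcal D$.* Write $\langle\phi\rangle=\phi/\{(\mathbb P_k\phi^2)^{1/2}+\tau\}$. As the indices, the parameters and $c\in\{b_j,\hat b_j\}$ vary, form the classes of test functions

$$\mathcal F_V=\{b_j,\ \langle cm_\beta(h_\theta-\hat h)\rangle,\ \langle cm_\beta(q_\psi-\hat q)\rangle\},\qquad \mathcal F_X=\{e_j,\ \langle\omega_\eta-\hat\omega\rangle,\ \langle(\lambda_\xi-\hat\lambda)b_j\rangle\}.$$

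Call a residual $\rho$ *balanced* against a class if $|\mathbb P_k\rho\phi|\le\epsilon$ for all $\phi$ in the class.

- Retain $\mathcal M_\pi$ if $R-(1-R)\hat q$ is balanced against $\mathcal F_V$.
- For $\mathcal M_{\rm quad}$, retain $\mathcal D$ if every $R\hat b_j$ is balanced against $\mathcal F_X$.
- For $\mathcal M_{\rm triply}$, retain $\mathcal D$ if, in addition to the preceding condition, $\mathcal M_\pi$ is retained and every $b_j-\hat fb_j$ is balanced against $\mathcal F_X$.

A model that is not retained is *discarded*. If $\mathcal D$ is discarded, put $c_j=b_j$ and $\tilde\beta=\beta^\circ$. Otherwise put $c_j=\hat b_j$, and let $\tilde\beta$ minimize $\max_j|\mathbb P_k(RY-m_\beta\hat A-R\hat\omega)\hat b_j|$. Write $\tilde m=m_{\tilde\beta}$.

*Step 3: repair the regressions.* Start from $(\bar h,\bar\omega)=(\hat h,\hat\omega)$. With $s$ ranging over $\{1,\bar h/B,\bar\omega/B\}$, check whether

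- $\rho_h=(1-R)(A-\bar h)$ is balanced against $\mathcal F_V\cup\{b_js\}$, and
- $\rho_\omega=RY-\tilde m\hat A-R\bar\omega$ is balanced against $\mathcal F_X\cup\{\hat\lambda(b_js)\}$.

If a check fails at $\phi$, add $\epsilon\operatorname{sign}(\mathbb P_k\rho\phi)\phi$ to the corresponding regression and truncate it to $[-B,B]$. Repeat until both checks pass, making at most $T=\lceil\epsilon^{-2}\log n\rceil$ updates. Put $\bar\mu=\tilde m\bar h+\bar\omega$.

*Step 4: choose the weights.* For coefficients $\alpha_j\in\mathbb R^p$, let $c=\sum_j\alpha_jc_j$. Let $a=\hat q\tilde mc$ if $\mathcal M_\pi$ is retained, and $a=\sum_j\alpha_{J+j}b_j$ otherwise. Put

$$\varphi_\alpha=Rc(Y-\bar\mu)-(1-R)a(A-\bar h).$$

Let $\hat\alpha$ minimize $\mathbb P_k|\varphi_\alpha|^2+|\alpha|^2/J$ subject to

$$\begin{aligned}
\mathbb P_k(c\hat A\dot m_{\tilde\beta}^T)&=I_p,\\
\mathbb P_k(Rc\,\dot\omega_{\hat\eta}^T)&=0&&\text{if $\mathcal D$ is discarded},\\
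\mathbb P_k[\{Rc\tilde m-(1-R)a\}\dot h_{\hat\theta}^T]&=0&&\text{if $\mathcal M_\pi$ is discarded}.
\end{aligned}\tag{6}$$

Take $\hat\alpha=0$ if (6) is infeasible. With $\hat\varphi=\varphi_{\hat\alpha}$, the estimator is

$$\hat\beta=\tilde\beta+\mathbb P'\hat\varphi,$$

and $\hat\Sigma$ is the covariance matrix of $\hat\varphi$ under $\mathbb P'$.

### 4.2 Efficiency and uniform validity

**Result 2** *Assume C2 and C3. Let $\mathcal M$ be $\mathcal M_{\rm triply}$ or $\mathcal M_{\rm quad}$, and let $P$ be any nondegenerate law in $\mathcal M$.*

*(i) The estimator $\hat\beta$ is regular in $\mathcal M$ and efficient at $P$. Under $P$, $\hat\Sigma\to\mathcal I(P)^{-1}$ in probability and*

$$\hat\beta-\beta(P)=\frac1n\sum_{i=1}^n\mathcal I(P)^{-1}S_i+o_p(n^{-1/2}).$$

*(ii) Under every sequence $P_n\in\mathcal M$ that converges weakly to $P$,*

$$\sqrt n\,\hat\Sigma^{-1/2}\{\hat\beta-\beta(P_n)\}\ \xrightarrow{d}\ N(0,I_p),\qquad \hat\Sigma\preceq\mathcal I(P)^{-1}+o_p(1).$$

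*(iii) The bound (5) is attained: for every loss,*

$$\lim_{\delta\downarrow0}\limsup_n\sup_{Q\in\mathcal N_\delta(P)}E_Q\,\ell\big[\sqrt n\{\hat\beta-\beta(Q)\}\big]=\int\ell\,dN\{0,\mathcal I(P)^{-1}\}.$$

By (ii), Wald regions have asymptotically correct coverage uniformly over every weakly compact set of nondegenerate laws in $\mathcal M$.

Weak neighbourhoods are much larger than the contiguous neighbourhoods of classical efficiency theory. Suppose, for example, that $X$ has a density and $P\in\mathcal D\cap\mathcal M_\omega$. Adding to $\omega$ a sinusoid of fixed small amplitude and growing frequency gives laws in $\mathcal M$ that converge weakly to $P$. The error of the working model stays large along this sequence, and it may be undetectable.

**Remark 2** Pretesting often destroys uniform validity (Leeb & Pötscher 2005). Here a passed test is never taken as proof that a model is true. Protection for a model is given up only when that model is rejected, in the spirit of Berger & Boos (1994).

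**Remark 3** Suppose $\pi_\psi$ depends only on $X$ and $\{\lambda_\xi\}=\{f_\zeta\}$. The model of Sun's Result 6 then consists of the strongly ignorable laws in $\mathcal M_{\rm quad}$. The submodel used to prove Result 1 fixes the law of $(R,V)$, so Results 1 and 2 hold for that model too.

### 4.3 Relationship to existing estimators

By Results 1 and 2, the version of $\hat\beta$ for $\mathcal M_{\rm triply}$ is at least as efficient as every estimator that is regular in that model. The gain can be arbitrarily large.

Let $X_1,X_2$ be independent random signs. Let $Z$ equal $X_1$ with its sign flipped independently with probability $\delta<1/2$. Take $\pi=1/2$, $\mu=h=Z+X_2$, $m_\beta=\beta=1$ and $\sigma_0^2=\sigma_1^2=\delta$. The working models say that $\pi$ and $\omega$ are constant, that $h=\theta Z$, and that $Z$ is independent of $X$. Only the first two are correct.

Here $w=1/(4\delta)$ and $G=Z+X_2$, so $\mathcal I(P)^{-1}=2\delta$. In the model $\mathcal A$ one must instead take $G=Z-E(Z|X)$. Sun's estimator, with instrument function $g=Z$ and a least squares first stage, has influence function $2Z(2R-1)(D-Z)$. The resulting asymptotic variances are as follows.

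| Estimator | Asymptotic variance |
|---|---|
| Sun (2018), with $g=Z$ | $4(1+\delta)$ |
| Any estimator regular in $\mathcal A$ | at least $1/(1-\delta)$ |
| $\hat\beta$ | $2\delta$ |

Several ingredients of the construction are borrowed.

- Step 4 approximates optimal instruments by series (Chamberlain 1987, Newey 1993).
- Fitting one nuisance function to cancel the first-order error of another follows Vermeulen & Vansteelandt (2015), Benkeser et al. (2017) and van der Laan et al. (2024).
- Gu et al. (2026) balance minimum-variance weights against differences of a regression class in the partially linear model.
- Step 3 uses the boosting argument of Hébert-Johnson et al. (2018). Testing a fit against functions of itself, in order to control many losses at once, is an idea found in Gopalan et al. (2023).

## 5 Limits of multiple robustness

Sun (2018) observes that the triply robust estimator is inconsistent in $\mathcal M_h\cap\mathcal M_f$ without strong ignorability. That leaves open whether another estimator could be CAN there.

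For $\Lambda\subset\{\pi,h,\omega,f,\lambda\}$, let $\mathcal M_\Lambda$ be the set of laws in $\mathcal A$ at which all models in $\Lambda$ are correct. We have $\mathcal M_\Lambda\subset\mathcal M_{\rm quad}$ whenever $\Lambda$ contains one of

$$\{\pi,\omega\},\quad\{h,\omega\},\quad\{\pi,f\},\quad\{\pi,\lambda\},\quad\{h,\lambda\}.\tag{7}$$

Let $d(P,Q)$ be the essential supremum of $|\log(dP/dQ)|$, taken to be infinite unless the laws are equivalent.

**Result 3** *Assume C2, and suppose that $\Lambda$ contains none of the pairs in (7). Let $P_0\in\mathcal M_\Lambda$ be nondegenerate, with $X$ nonatomic. If $\Lambda$ contains $\omega$ or $\lambda$, suppose also that $|m_{\beta(P_0)}|$ is bounded away from zero. Then, for every estimator sequence $\check\beta_n$, every $r_n\to0$ and every $\delta>0$, there is a nondegenerate $P\in\mathcal M_\Lambda$ with $d(P,P_0)<\delta$ and*

$$\limsup_nP\{|\check\beta_n-\beta(P)|>r_n\}=1.$$

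The law $P$ does not depend on $n$, so even pointwise root-$n$ consistency is impossible. Under these conditions, a combination of working models admits a root-$n$ CAN estimator at all its nondegenerate laws exactly when it contains a pair in (7). The estimator for $\mathcal M_{\rm quad}$ serves all such combinations at once. In particular, strong ignorability cannot simply be deleted from Sun's Result 6.

## 6 Discussion

In the two-sample IV problem, multiple robustness is compatible with efficiency at every nondegenerate law of the union, and the possible combinations of working models can be listed completely.

The results have limitations. They assume bounded data and a relevant instrument. The bound is discontinuous in $P$, so the gain from a false propensity model appears only when the sample is large enough to detect the error. The tuning constants were chosen for the proofs, Steps 1–3 may involve nonconvex finite-dimensional searches, and we have not studied finite-sample performance. Result 3 concerns whole working models, and does not rule out further robustness from splitting them into finer components.

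## Appendix

Put $W=\{D-E(D|R,V)\}/\sigma_R^2$, which is bounded. For a small bounded $\Delta(R,V)$, multiplying the conditional density of $D$ by $1+\Delta W$ gives a conditional density whose mean is shifted by $\Delta$.

**Lemma A1** *Let $P_0$ be nondegenerate. Let $\mathcal B_\delta$ be the set of laws $Q$ with $d(Q,P_0)\le\delta$ that satisfy (1) for some $\beta$. For small $\delta$, every law in $\mathcal B_\delta$ belongs to $\mathcal A$ and is nondegenerate. Moreover $\mathcal B_\delta$ is complete, $\beta(\cdot)$ is continuous on it, and each working model is closed in it.*

Proof: Convergence in $d$ implies essentially uniform convergence of $\pi,h,\mu,\sigma_0^2,\sigma_1^2$, and of $f,\lambda$ in total variation. So the bounds in C1 keep their slack for small $\delta$.

Let $Q_i\to Q$, and let $\beta_i$ solve (1) under $Q_i$. Every limit point of $\beta_i$ solves (1) under $Q$, and the analogous statement holds for the parameters of each working model. The parameter sets are compact and closed $d$-balls are complete. This gives completeness and closedness, and shows that all solutions on $\mathcal B_\delta$ approach $\beta(P_0)$ as $\delta\to0$.

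Two solutions under $Q$ satisfy $E_Q\{(m_\beta-m_{\beta'})^2\operatorname{var}_Q(h_Q|X)\}=0$. For small $\delta$, Taylor expansion and relevance at $P_0$ bound this expectation below by a positive multiple of $|\beta-\beta'|^2$. The solution is therefore unique, and hence continuous. The same reasoning applies to $\theta$ and $\eta$, and the nonsingularity conditions persist by continuity. ∎

### Proof of result 1

Write $S=Rc_0(Y-\mu)-(1-R)a_0(A-h)$ and $u_h=-\sigma_0^2a_0$. Let $u_\omega=-\Pi_w(h\dot m)$ in case (3), and $u_\omega=-\Pi_w(h\dot m-Cm\dot h)$ in case (4). The components of $u_h$ and $u_\omega$ lie in $\mathcal T_h$ and $\mathcal T_\omega$. Substitution gives

$$\sigma_1^2c_0=h\dot m+mu_h+u_\omega,\qquad \sigma_0^2a_0=-u_h.\tag{8}$$

We also have

$$E(Rc_0u')=0\quad(u'\in\mathcal T_\omega),\qquad E[\{Rc_0m-(1-R)a_0\}u]=0\quad(u\in\mathcal T_h).\tag{9}$$

The first identity holds because $wG$ and $wH$ are orthogonal to $\mathcal T_\omega$. The second holds in case (3) because $\pi c_0m=(1-\pi)a_0$, and in case (4) by the definition of $C$.

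Equations (8) and (9) give $\mathcal I=E(Rc_0h\dot m^T)$. They are also the normal equations showing that

$$t^T\mathcal It=\min_{u\in\mathcal T_h,\;u'\in\mathcal T_\omega}E\left\{\frac{R(h\dot m^Tt+mu+u')^2}{\sigma_1^2}+\frac{(1-R)u^2}{\sigma_0^2}\right\}.\tag{10}$$

A zero minimum forces $u=0$ and makes $h\dot m^Tt$ a function of $X$, so $t=0$. Thus $\mathcal I$ is nonsingular.

For small $t\in\mathbb R^p$, put $h_t=h+t^Tu_h$ if $P\in\mathcal M_\pi$. Otherwise let $h_t$ follow a line in the parameter $\theta$ whose derivative at $t=0$ is $u_h$. Define $\omega_t$ in the same way from $u_\omega$, according to whether $P\in\mathcal D$. Keep the law of $(R,V)$ fixed, and shift the two conditional means of $D$ to $h_t$ and $m_{\beta+t}h_t+\omega_t$.

By Lemma A1 and (2), the resulting law $P_t$ belongs to $\mathcal M$ and has $\beta(P_t)=\beta(P)+t$. By (8), $dP_t/dP=1+t^TS+O(|t|^2)$ uniformly. This submodel is therefore differentiable in quadratic mean, with nonsingular information $\mathcal I$.

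In such a model, every regular limit law is a convolution with $N(0,\mathcal I^{-1})$. Also, for any estimator, the supremum over finite sets $F$ of the lower limit of the maximal risk over $\{P_{t/\sqrt n}:t\in F\}$ is at least $\int\ell\,dN(0,\mathcal I^{-1})$ (van der Vaart 1998, Theorems 8.8 and 8.11). These laws eventually lie in $\mathcal N_\delta(P)$, which gives (5). ∎

### Proof of result 2

Let $P_n\in\mathcal M$ converge weakly to $P$. A subscript $n$ marks a true function or parameter under $P_n$. We write $P_ng$ for an expectation and $\|g\|$ for the $L^2(P_n)$ norm, with fitted functions held fixed. The notation $x_n\lesssim y_n$ means that $|x_n|\le(\log n)^{M}y_n$ for some constant $M$ and all large $n$.

We first define two nonrandom classes. Start from the functions

$$R,\ D,\ b_j,\ e_j,\ \pi_\psi,\ q_\psi,\ \lambda_\xi b_j,\ f_\zeta b_j,\ m_\beta,\ h_\theta,\ \omega_\eta\qquad(j\le J)$$

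and the components of $\dot m_\beta,\dot h_\theta,\dot\omega_\eta$. For a large fixed $L$, let $\mathcal G_0$ consist of the linear combinations of at most $J^L$ products of at most $L$ of these functions, with coefficients bounded by $J^L$.

An *iterate* is a member of a pair obtained from some $(h_\theta,\omega_\eta)$ by at most $T$ updates. Each update adds $\gamma\phi$, $\pm\epsilon b_js$ or $\pm\epsilon\lambda_\xi(b_js)$ to one member and truncates it to $[-B,B]$. Here $|\gamma|\le n$, $\phi\in\mathcal G_0$, and $s$ is as in Step 3. Define $\mathcal G_1$ like $\mathcal G_0$, with all iterates $g$ and all $\lambda_\xi(b_jg)$ added to the starting list.

**Lemma A2** *With $P_n$-probability tending to one, uniformly over each class,*

$$(\mathbb P_k-P_n)g\lesssim\begin{cases}n^{-1/2}\|g\|+n^{-1},&g\in\mathcal G_0,\\ n^{-5/16}\|g\|+n^{-5/8},&g\in\mathcal G_1.\end{cases}\tag{11}$$

Proof: Both classes have supremum norm $\lesssim1$. By C2, for $\delta\le1/n$ the class $\mathcal G_0$ has a $\delta$-net in supremum norm of log cardinality $\lesssim\log(1/\delta)$.

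Replace the starting pair, and the ingredients $(\gamma,\phi,\xi)$ of each update, by net points so that each replacement contributes error at most $\delta$. An update multiplies the existing error by at most $1+\epsilon$. The final error is thus at most $(T+1)e^{\epsilon T}\delta$. Taking $\delta=n^{-3}e^{-\epsilon T}$ gives an $n^{-2}$-net for the iterates, of log cardinality $\lesssim\epsilon T^2\lesssim n^{3/8}$.

So the two classes have $n^{-1}$-nets of log cardinality $\lesssim1$ and $\lesssim n^{3/8}$. Bernstein's inequality and a union bound give (11). ∎

It suffices to argue conditionally on an arbitrary sequence of pilot samples satisfying (11), and we fix one. It also suffices to show that every subsequence has a further subsequence along which the conclusions hold. We may therefore assume that:

- the working models containing $P_n$, and the decisions in Step 2, do not depend on $n$;
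- all fitted working-model parameters, $\beta^\circ$, $\tilde\beta$, and all true parameters converge.

By C2, the corresponding functions converge uniformly to bounded continuous limits.

Applying (11) to $\phi^2$ shows that each denominator in Step 2 is $\{1+o(1)\}(\|\phi\|+\tau)$, uniformly. Hence, for every residual $\rho$ and test function $\phi$ in Steps 2 and 3,

$$\|\phi\|\le1+o(1),\qquad(\mathbb P_k-P_n)\rho\phi\lesssim n^{-5/16}+n^{-5/8}/\tau\lesssim n^{-9/40}.\tag{12}$$

In particular this deviation is $o(\epsilon)$.

**Lemma A3** *(a) If $P_n$ lies in $\mathcal M_\pi$, $\mathcal M_h$, $\mathcal M_\lambda$ or $\mathcal M_f$, then, respectively, $\|\hat q-q_n\|$, $\|\hat h-h_n\|$, $\max_j\|(\hat\lambda-\lambda_n)b_j\|$ or $\max_j\|(\hat f-f_n)b_j\|$ is $\lesssim\tau$. Uniformly in $\phi(V)$,*

$$P_n\{(\hat A-Rh_n)\phi\}\lesssim\tau\|\phi\|.\tag{13}$$

*(b) If $P_n\in\mathcal M_\pi$, then $\mathcal M_\pi$ is retained. If it is retained, then $P\in\mathcal M_\pi$ and the limit of $\hat q$ is a version of $q$ under $P$. The same statements hold for $\mathcal D$ and $\hat\lambda$.*

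*(c) For bounded continuous $g(V)$, $P_n(\hat Ag)\to P(Rhg)$.*

Proof: (a) Each fit is a least squares regression. Let $g$ be its loss function minus that of the true regression. Then $P_ng$ is the squared prediction error, $\|g\|\lesssim(P_ng)^{1/2}$, and $\mathbb P_kg\le0$. By (11), $P_ng\lesssim n^{-1/2}(P_ng)^{1/2}+n^{-1}$, so $P_ng\lesssim n^{-1}$. The bounds on $\pi$ convert this into the stated norms.

Next,

$$E_{P_n}(\hat A-Rh_n|V)=(1-\pi_n)(\hat q-q_n)(h_n-\hat h).$$

All factors are bounded and $P_n\in\mathcal M_\pi\cup\mathcal M_h$, which gives (13).

(b) By (a) and (12), a correct model has $\mathbb P_k\rho\phi=o(\epsilon)$ for all its test functions, so it is retained. For $\mathcal D$ we use $\mathcal D\subset\mathcal M_\lambda$.

Conversely, if $\mathcal M_\pi$ is retained, then (12) and weak convergence give $P[\{R-(1-R)q_\infty\}b_j]=0$ for every $j$, where $q_\infty=\lim\hat q$. Thus $q_\infty=q$. If $\mathcal D$ is retained, we similarly obtain $P\{R(b_j-\lambda_\infty b_j)e_i\}=0$ for all $i,j$. The conditional characteristic functions of $\lambda_\infty$ and $\lambda$ then agree, so $\lambda_\infty=\lambda$ almost surely. For $\mathcal M_{\rm triply}$ the same argument applies to $f$.

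(c) If $P_n\in\mathcal M_h$, then (a) gives $P\{(1-R)(A-h_\infty)b_j\}=0$ for all $j$, so $h_\infty=\lim\hat h$ equals $h$. Otherwise $q_\infty=q$ by (b). Now pass to the limit in $P_n(\hat Ag)$, and use the conditional expectation identity in (a) under $P$. ∎

**Lemma A4** *We have $\tilde\beta\to\beta(P)$ and $\tilde\beta-\beta_n\lesssim\tau$. If $P_n\in\mathcal M_h$, then $P\in\mathcal M_h$, $\hat\theta\to\theta(P)$ and $\hat\theta-\theta_n\lesssim\tau$. The same holds for $\mathcal M_\omega$ and $\hat\eta$.*

Proof: We use the following observation three times. On a compact convex set, suppose that for each $j$ the function $\Psi_{nj}$ converges uniformly, together with its gradient, to a continuously differentiable $\Psi_j$. Suppose that the $\Psi_j$ have at most one common zero, and that their gradients at such a zero span the parameter space. Let $\max_{j\le J}|\Psi_{nj}|\lesssim\tau$ at two sequences of points. By compactness, both sequences converge to the common zero. Choose finitely many $j$ with a nonsingular Jacobian there, and integrate the gradients along the segment joining the two points. This shows that their distance is $\lesssim\tau$.

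In each application, uniform convergence follows from weak convergence and the bounded second derivatives.

First, if $P_n\in\mathcal M_h$, take $\Psi_{nj}(\theta)=P_n\{(1-R)(A-h_\theta)b_j\}$. This is zero at $\theta_n$ and $\lesssim\tau$ at $\hat\theta$. A common zero of the limits puts $P$ in $\mathcal M_h$, so nondegeneracy supplies the hypotheses.

Second, if $P_n\in\mathcal M_\omega$, take $\Psi_{nj}(\beta,\eta)=P_n\{(RY-m_\beta\hat A-R\omega_\eta)b_j\}$. This is $\lesssim\tau$ at $(\beta_n,\eta_n)$ by (13), and hence at the minimizer $(\beta^\circ,\hat\eta)$ by (11). The limit is $P\{R(\mu-m_\beta h-\omega_\eta)b_j\}$. A common zero puts $P$ in $\mathcal M_\omega$ and must equal the true parameter. The gradients span, because $h\dot m^Tt+\dot\omega^Tt'=0$ forces first $t=0$ and then $t'=0$. If $\mathcal D$ is discarded, then $P_n\in\mathcal M_\omega$ and $\tilde\beta=\beta^\circ$, so this settles that case.

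Third, if $\mathcal D$ is retained, take $\Psi_{nj}(\beta)=P_n\{(RY-m_\beta\hat A-R\hat\omega)\hat b_j\}$. At $\beta_n$ this differs by $\lesssim\tau$ from $P_n\{R(\omega_n-\hat\omega)\hat b_j\}$. The latter is $\lesssim\tau$, by the second application if $P_n\in\mathcal M_\omega$ and by Lemma A3(a) if $P_n\in\mathcal D$. By (11), the same bound holds at the minimizer $\tilde\beta$. The limit is $P\{R(m-m_\beta)(h-\lambda h)b_j\}$. Uniqueness in (1) and relevance supply the hypotheses. ∎

By (13) and Lemma A4, at every stage of Step 3,

$$P_n(\rho_\omega\phi)-P_n\{R(\omega_n-\bar\omega)\phi\}\lesssim\tau\|\phi\|.\tag{14}$$

**Lemma A5** *Step 3 ends with both residuals balanced. If $P_n\in\mathcal M_h$ then $\bar h=\hat h$, and if $P_n\in\mathcal M_\omega$ then $\bar\omega=\hat\omega$. For bounded continuous $g(V)\ge0$,*

$$\begin{aligned}\limsup P_n\{Rg(Y-\bar\mu)^2\}&\le P(Rg\sigma_1^2),\\ \limsup P_n\{(1-R)g(A-\bar h)^2\}&\le P\{(1-R)g\sigma_0^2\}.\end{aligned}\tag{15}$$

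Proof: Consider

$$\Phi=P_n\{(1-R)(h_n-\bar h)^2+R(\omega_n-\bar\omega)^2\}\le4B^2 .$$

By (12) and (14), an update before truncation lowers $\Phi$ by at least $2\epsilon^2\{1-o(1)\}-\epsilon^2\{1+o(1)\}\ge\epsilon^2/2$. Truncation cannot raise $\Phi$, since $|h_n|,|\omega_n|\le B$. So fewer than $T$ updates occur. A correctly specified regression passes every check, by (12), (14) and Lemma A4, and is never updated.

We next show that, for bounded continuous $g$ and $s\in\{1,\bar h,\bar\omega\}$,

$$P_n\{(1-R)(A-\bar h)gs\}\to0,\qquad P_n\{R(Y-\bar\mu)gs\}\to0.\tag{16}$$

For each limit it suffices to treat $g=b_j$. Indeed, $g$ can be approximated in $L^1(P)$ by a finite combination $g'$ of the $b_j$, and $P_n|g-g'|\to P|g-g'|$. The first limit now follows from balance and (12).

The second expression equals

$$P_n\{R\tilde m(h_n-\bar h)b_js\}+P_n\{R(\omega_n-\bar\omega)b_js\}+o(1).$$

The first term tends to zero if $P_n\in\mathcal M_h$. Otherwise $P_n\in\mathcal M_\pi$, and the term equals $P_n\{(1-R)(A-\bar h)q_n\tilde mb_js\}$. This tends to zero by the first limit in (16), because $q_n\tilde m$ converges uniformly to a bounded continuous function.

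The second term tends to zero if $P_n\in\mathcal M_\omega$. Otherwise $P_n\in\mathcal D$, and the term equals $P_n\{R(\omega_n-\bar\omega)\lambda_n(b_js)\}$. As in Lemma A3(b), the limits of $\lambda_n$ and $\hat\lambda$ are both versions of $\lambda$. Their total variation distance is therefore a bounded continuous function of $x$ that vanishes $P$-almost surely. So we may replace $\lambda_n$ by $\hat\lambda$ at cost $o(1)$. Balance, (12) and (14) then prove (16).

Finally, for any bounded continuous $u(V)$,

$$(Y-\bar\mu)^2\le(Y-u)^2+2(Y-\bar\mu)(u-\bar\mu).$$

Multiply by $Rg$ and take expectations under $P_n$. The last term tends to zero by (16), since $\bar\mu=\tilde m\bar h+\bar\omega$. The first term on the right converges to $P\{Rg(Y-u)^2\}$. Letting $u\to\mu$ in $L^2(P)$ gives the first bound in (15). The second is proved in the same way. ∎

**Lemma A6** *The constraints (6) are eventually feasible, $\sum_j|\hat\alpha_j|\lesssim1$, and for every $t\in\mathbb R^p$,*

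$$\limsup P_n(t^T\hat\varphi)^2\le t^T\mathcal I(P)^{-1}t.\tag{17}$$

Proof: Redefine $\mathcal T_h$ and $\mathcal T_\omega$ according to the decisions of Step 2. Use the unrestricted space for a retained model and the finite-dimensional space for a discarded one. In the latter case the regression model holds at $P$, by Lemmas A3(b) and A4. The algebra in (8)–(10) then applies, and gives a matrix $\mathcal I_*$ and weights $(c^*,a^*)=\mathcal I_*^{-1}(c_0,a_0)$.

By Lemma A3(b), the redefined spaces are contained in the original ones. So (10) gives $\mathcal I_*\succeq\mathcal I(P)$. Moreover,

$$P\{R\sigma_1^2(t^Tc^*)^2+(1-R)\sigma_0^2(t^Ta^*)^2\}=t^T\mathcal I_*^{-1}t.\tag{18}$$

Let $\mathcal W$ be the space of pairs $(c,a)$ in Step 4 with finitely many nonzero coefficients, with the fitted functions replaced by their limits. These pairs are bounded and continuous. By (9), $\lambda c^*=0$ if $\mathcal D$ is retained, and $a^*=qmc^*$ if $\mathcal M_\pi$ is retained. Hence $(c^*,a^*)$ lies in the $L^2(P)$ closure of $\mathcal W$.

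For fixed coefficients, the left sides of (6) converge to

$$P(Rch\dot m^T),\qquad P(Rc\,\dot\omega^T),\qquad P[\{Rcm-(1-R)a\}\dot h^T],\tag{19}$$

with unused constraints omitted. At $(c^*,a^*)$ these equal $(I_p,0,0)$, by (9) and the formula for $\mathcal I_*$.

The linear map (19) is onto when restricted to $\mathcal W$. To see this, suppose that $(t,t_\omega,t_h)$ annihilates one row of it. If $\mathcal M_\pi$ is discarded, taking $c=0$ and varying $a$ gives $t_h=0$. Varying $c$ then shows that $h\dot m^Tt$ is a function of $X$, so $t=0$. If $\mathcal D$ is discarded, it next gives $t_\omega=0$.

Thus (19) is already onto on a finite-dimensional subspace of $\mathcal W$. Correcting within this subspace, we can find $(c',a')\in\mathcal W$ arbitrarily close to $(c^*,a^*)$ at which (19) is exactly $(I_p,0,0)$. On a fixed finite set of coefficients, the constraint matrices in (6) converge to a matrix of full rank. So there are feasible coefficients $\alpha^{(n)}$, supported on that set, that converge to those of $(c',a')$. Their objective values are bounded. It follows that $|\hat\alpha|^2=O(J)$ and $\sum_j|\hat\alpha_j|=O(J)$.

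The objective has the form $\operatorname{tr}(\alpha\Omega\alpha^T)$ with $\Omega$ positive definite, and the constraints have the form $\alpha\Gamma=(I_p,0,0)$. The first-order conditions give $\hat\alpha\Omega(\alpha-\hat\alpha)^T=0$ for every feasible $\alpha$. Hence $\hat\alpha\Omega\hat\alpha^T\preceq\alpha\Omega\alpha^T$. Apply this to $\alpha^{(n)}$, and use (11) and (15), to obtain

$$\limsup P_n(t^T\hat\varphi)^2\le P\{R\sigma_1^2(t^Tc')^2+(1-R)\sigma_0^2(t^Ta')^2\}.$$

Letting $(c',a')\to(c^*,a^*)$ and using (18) proves (17). ∎

From now on $(c,a)$ denotes the fitted weights. Their supremum norms are $\lesssim1$. By (11), the constraints (6) hold under $P_n$ up to errors $\lesssim\tau$. With (13), this gives

$$P_n(Rch_n\dot m_{\tilde\beta}^T)-I_p\lesssim\tau.\tag{20}$$

**Lemma A7** $\tilde\beta+P_n\hat\varphi-\beta_n\lesssim\epsilon\tau=n^{-21/40}$.

Proof: Conditioning on $(R,V)$ gives

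$$P_n\hat\varphi=P_n\{Rch_n(m_{\beta_n}-\tilde m)\}+\Delta_h+\Delta_\omega,$$

where

$$\Delta_h=P_n[\{Rc\tilde m-(1-R)a\}(h_n-\bar h)],\qquad \Delta_\omega=P_n\{Rc(\omega_n-\bar\omega)\}.$$

By Taylor expansion, (20) and Lemma A4, the first term differs from $\beta_n-\tilde\beta$ by $\lesssim\tau^2$.

For the other terms we use a consequence of (12). If $\rho$ is balanced against $\langle\phi\rangle$ and $\|\phi\|\lesssim\tau$, then

$$P_n(\rho\phi)\lesssim\epsilon\tau.\tag{21}$$

Three cases cover $\Delta_h$.

1. *$\mathcal M_\pi$ is discarded.* Then $P_n\in\mathcal M_h$ and $\bar h=\hat h$. Taylor expansion, Lemma A4 and the third constraint give $\Delta_h\lesssim\tau^2$.
2. *$\mathcal M_\pi$ is retained and $P_n\in\mathcal M_h$.* Then $\Delta_h=\sum_j\hat\alpha_jP_n[\{R-(1-R)\hat q\}c_j\tilde m(h_n-\hat h)]$. The test in Step 2 and (21) give $\Delta_h\lesssim\epsilon\tau$, whether or not the propensity model is correct.
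3. *$P_n\in\mathcal M_\pi$.* Then this model is retained, and $\Delta_h=\sum_j\hat\alpha_jP_n\{\rho_hc_j\tilde m(q_n-\hat q)\}$. Step 3 and (21) give $\Delta_h\lesssim\epsilon\tau$.

Three parallel cases cover $\Delta_\omega$.

1. *$\mathcal D$ is discarded.* Then $P_n\in\mathcal M_\omega$ and $\bar\omega=\hat\omega$. Taylor expansion and the second constraint give $\Delta_\omega\lesssim\tau^2$.
2. *$\mathcal D$ is retained and $P_n\in\mathcal M_\omega$.* Then $\Delta_\omega=\sum_j\hat\alpha_jP_n\{R\hat b_j(\omega_n-\hat\omega)\}\lesssim\epsilon\tau$, by Step 2 and (21).
3. *$P_n\in\mathcal D$.* Then $\Delta_\omega=\sum_j\hat\alpha_jP_n\{R(\omega_n-\bar\omega)(\lambda_n-\hat\lambda)b_j\}\lesssim\epsilon\tau$, by (14), Step 3 and (21). ∎

*Part (ii).* Lemma A7 gives

$$\hat\beta-\beta_n=(\mathbb P'-P_n)\hat\varphi+o(n^{-1/2}).\tag{22}$$

Let $\Sigma_n=\operatorname{var}_{P_n}(\hat\varphi)$. For a unit vector $t$, C1 gives $t^T\Sigma_nt\ge K^{-1}P_n\{R(t^Tc)^2\}$. This is bounded away from zero, by (20) and the Cauchy–Schwarz inequality. By (17), we may pass to a subsequence on which $\Sigma_n\to\Sigma$, with $0\prec\Sigma\preceq\mathcal I(P)^{-1}$.

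The remaining observations are independent of the pilot sample, $|\hat\varphi|\lesssim1$, and $k/n\to0$. Lindeberg's theorem gives $\sqrt n(\hat\beta-\beta_n)\xrightarrow{d}N(0,\Sigma)$, and Chebyshev's inequality gives $\hat\Sigma\to\Sigma$ in probability. This proves (ii).

*Part (iii).* By Anderson's lemma, $\Sigma\preceq\mathcal I(P)^{-1}$ implies $\int\ell\,dN(0,\Sigma)\le\int\ell\,dN\{0,\mathcal I(P)^{-1}\}$. The upper limit of the risk along every sequence $P_n\to P$ in $\mathcal M$ is therefore at most the right side of (5). If the left side of (iii) were larger, choosing increasing $n_i$ and laws $P_{n_i}\in\mathcal N_{1/i}(P)$ would give a sequence violating this bound. The reverse inequality is (5).

*Part (i).* Take $P_n=P$. By Lemma A3(b), each of $\mathcal M_\pi$ and $\mathcal D$ is retained exactly when it contains $P$. By (8),

$$P(\hat\varphi S^T)=P(Rch\dot m^T)+P(Rc\,u_\omega^T)+P[\{Rcm-(1-R)a\}u_h^T].$$

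The first term tends to $I_p$ by (20) and Lemma A4. The second is $\lesssim\tau$, by Lemma A3(a) if $P\in\mathcal D$, and by the second constraint and Lemma A4 otherwise. If $P\in\mathcal M_\pi$, the third equals $P\{(1-\pi)c(qm-\hat q\tilde m)u_h^T\}\lesssim\tau$. Otherwise it is $\lesssim\tau$ by the third constraint and Lemma A4.

Thus $P(\hat\varphi S^T)\to I_p$. Together with (17), this gives

$$\limsup P|\hat\varphi-\mathcal I^{-1}S|^2\le\operatorname{tr}\mathcal I^{-1}-2\operatorname{tr}\mathcal I^{-1}+\operatorname{tr}\mathcal I^{-1}=0.$$

The expansion in (i) now follows from (22) and $k/n\to0$, and $\hat\Sigma\to\mathcal I^{-1}$ in probability.

Local alternatives in a submodel of $\mathcal M$ that is differentiable in quadratic mean converge weakly to $P$ and are contiguous to it. Under them $\hat\Sigma\to\mathcal I^{-1}$ still holds, so (ii) gives regularity. ∎

### Proof of result 3

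We combine a random-sign construction in the tradition of Ritov & Bickel (1990) and Robins & Ritov (1997) with Baire's theorem. Decrease $\delta$ so that Lemma A1 applies and, where this is assumed, $|m_{\beta(P)}|$ stays bounded away from zero. Then

$$\mathcal U=\{P\in\mathcal M_\Lambda:d(P,P_0)<\delta\}$$

is a nonempty open subset of a complete metric space.

*Two perturbations that average to $P$.* Fix $P\in\mathcal U$, a small $\kappa>0$, and $\beta'$ with $|\beta'-\beta(P)|\le\kappa^2$. Put $\varrho=m_{\beta'}-m$ and $h^c=h-E(h|X)$. For functions $s,g$ of $(R,V)$ with $E(s|X)=0$, define

$$p^\pm=(1\pm\kappa s)\{1+(\kappa s\mp1)gW\}.$$

Then $E(p^\pm|X)=1$ and $(p^++p^-)/2=1$. As a density relative to $P$, $p^\pm$ multiplies the law of $(R,V)$ by $1\pm\kappa s$ and shifts the mean of $D$ by $(\kappa s\mp1)g$.

A set $\Lambda$ containing no pair in (7) is contained in one of the following three sets.

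1. *$\{h,f\}$.* Take $s=h^c(R-\pi)/(1-\pi)$ and $g=R\varrho/\kappa$. The law of $V$ and the function $h$ are unchanged. The function $\mu$ increases by $\varrho h^c\mp\varrho/\kappa$, which is $\varrho h$ plus a function of $X$. So (1) holds with $\beta'$.
2. *$\{h,\pi\}$.* Take $s=h^c$ and the same $g$. Now $\pi$ and $h$ are unchanged, and $\mu$ changes as in the first case.
3. *$\{\omega,f,\lambda\}$.* Take
$$s=\frac{R-\pi}{1-\pi},\qquad g=\left(R+\frac{1-R}{m_{\beta'}}\right)\frac{\varrho h(1-\pi)}{\kappa}.$$
The law of $V$ is unchanged and $\pi$ is multiplied by $1\pm\kappa$, so $f$ and $\lambda$ are unchanged. The shift in $\mu$, minus $m_{\beta'}$ times the shift in $h$, is $(1+q)(1-\pi)\varrho h=\varrho h$. So (1) holds with $\beta'$ and the same $\omega$.

In every case $g=O(\kappa)$, so $p^\pm=1+O(\kappa)$ uniformly.

*Indistinguishable mixtures.* Split the range of $X$ into $L$ cells of equal probability. For $\varsigma\in\{+,-\}^L$, let $P_\varsigma$ have density $p^{\varsigma_l}$ on cell $l$. The calculations above hold conditionally on $X$. So for small $\kappa$, Lemma A1 gives $P_\varsigma\in\mathcal U$, $\beta(P_\varsigma)=\beta'$ and $d(P_\varsigma,P)=O(\kappa)$, uniformly in $L$ and $\varsigma$.

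Average the $n$-fold products $P_\varsigma^n$ over independent uniform signs. The resulting density relative to $P^n$ equals one whenever $X_1,\dots,X_n$ lie in distinct cells. The law of $X$ is the same under all these laws, so

$$\Big\|2^{-L}\sum_\varsigma P_\varsigma^n-P^n\Big\|_{\rm TV}\le n^2/L.\tag{23}$$

*Baire's theorem.* For an integer $N\ge1$, let

$$F_N=\big\{P\in\mathcal U:\ P^n\{|\check\beta_n-\beta(P)|\le r_n\}\ge1/N\ \text{ for all }n\ge N\big\}.$$

Convergence in $d$ implies convergence of $P^n$ in total variation and convergence of $\beta(P)$. Hence $F_N$ is closed in $\mathcal U$.

Suppose $F_N$ has an interior point $P$. For small $\kappa$, all the laws $P_\varsigma$ belong to $F_N$. Letting $L\to\infty$ in (23) gives

$$P^n(|\check\beta_n-\beta'|\le r_n)\ge1/N$$

for all $n\ge N$ and all $\beta'$ within $\kappa^2$ of $\beta(P)$. Choose $N+1$ distinct values of $\beta'$. For large $n$ the corresponding events are disjoint, yet their probabilities sum to more than one. This is impossible.

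Each $F_N$ is therefore nowhere dense. By Baire's theorem, some $P\in\mathcal U$ belongs to none of them. For that law, $\liminf_nP^n\{|\check\beta_n-\beta(P)|\le r_n\}=0$. ∎
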